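# Explicit Universal Shannon Ciphers under Noisy Side-Channel Attacks, with the Optimal Secrecy Exponent at High Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Shannon cipher system in which an adversary observes a memoryless key $K^n$ through a discrete memoryless channel and keeps a rate-limited function of the output $Z^n$. Oohama and Santoso gave a random coding argument for universal ciphers in this model, which selects the cipher after that function has been fixed. We construct a deterministic polynomial-time cipher that uses no public randomness and depends only on the alphabet, the block length and the ciphertext rate. If $H(K|Z)>0$, its error probability and leakage vanish exponentially throughout the interior of the reliable and secure rate region, even when the adversary chooses its function knowing the cipher. If $H(K|Z)=0$, no cipher in the model is secure. Above a critical rate, the secrecy exponent of our cipher is optimal among all ciphers and at least twice the earlier exponent. When $p_{KZ}$ has full support and $K$ is not both uniform and independent of $Z$, this covers a nonempty, possibly narrow, interval of rates below the boundary.

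## I. Introduction

A side channel gives an eavesdropper a noisy view of the secret key, of which it can store only a limited amount. Santoso and Oohama [3] and Oohama and Santoso [2] studied source encryption against this attack. The problem is close to privacy amplification against bounded storage [4]. In [1], Oohama and Santoso asked for one cipher that works for all distributions of the plaintext, the key and the noise, and for all storage functions. Their main theorem states that such a cipher exists, with a secrecy exponent $G$.

That work leaves three problems. The cipher is obtained by random selection. The exponent has no matching converse. Finally, the selection depends on the storage function, so the proof does not cover an adversary who knows the cipher.

In this paper we give an explicit polynomial-time cipher that is secure against all storage functions at once. It has a positive secrecy exponent in the whole interior of the rate region whenever $H(K|Z)>0$, and this condition is necessary. Above a critical rate its exponent is exactly optimal, so at those rates universality, determinism and efficiency cost nothing in the exponent. In the setting of the proof in [1], where the storage function is fixed first, a nonexplicit variant attains an exponent of at least $2G$ at every rate.

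Optimal high-rate exponents are known for privacy amplification with a random hash function and uncompressed side information [5]–[7]. For compressed side information, Takeuchi and Watanabe [8] found the tight strong converse exponent of the one-helper problem. We adapt their change-of-measure argument, which builds on [9]. The recent universal ciphers of [10] have no side channel and also come from random selection.

Our construction borrows two ideas from the theory of extractors: taking a seed from the source itself [11], and extracting repeatedly from the remaining entropy [12]. A single seed block would not suffice. One of linear length sacrifices part of the region, and one of sublinear length sacrifices exponential decay. We therefore add up extractors that work at geometrically decreasing scales. A stopping time, which appears only in the analysis, selects the scale that matches the surplus of information in the realized key.

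## II. Problem Formulation

### A. Preliminaries

The alphabet $\mathcal X=\mathbb F_q$ is a fixed finite field, and $\mathcal Z$ is any finite set. Logarithms are natural unless a base is shown. We write $[x]^+=\max\{x,0\}$, and $\mathsf U$ for a uniform distribution. Intervals of positions consist of integers. The positive constants $\kappa,\kappa_0,\kappa_1$, and those implied by $O(\cdot)$, depend only on $q$. We use the standard estimates for types [13].

### B. Basic System Description

The plaintext $X^n$ is i.i.d. with law $p_X$ on $\mathcal X$. Independently of it, the key and the observation $(K^n,Z^n)$ are i.i.d. with law $p_{KZ}$ on $\mathcal X\times\mathcal Z$. A *cipher* is a pair of maps
$$\Phi^{(n)}:\mathcal X^n\times\mathcal X^n\to\mathcal X^m,\qquad \Psi^{(n)}:\mathcal X^n\times\mathcal X^m\to\mathcal X^n .$$
The ciphertext is $C^m=\Phi^{(n)}(K^n,X^n)$, and the receiver outputs $\Psi^{(n)}(K^n,C^m)$. Put $L=q^m$.

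As in [1], the set $\mathcal D$ of correctly decrypted plaintexts does not depend on the key and has $L$ elements. Hence $\Phi^{(n)}(k^n,\cdot)$ maps $\mathcal D$ bijectively onto $\mathcal X^m$ for every $k^n$.

The adversary sees $C^m$ and $M=\varphi_{\mathcal A}(Z^n)$. The storage function $\varphi_{\mathcal A}$ belongs to the set $\mathcal F_n(R_{\mathcal A})$ of functions on $\mathcal Z^n$ with at most $\mathrm e^{nR_{\mathcal A}}$ values, where $R_{\mathcal A}>0$.

### C. Security Criterion and Problem Set Up

The error probability is $p_{\mathrm e}=\Pr\{X^n\notin\mathcal D\}$. Following [1], [2], we measure leakage by
$$\Delta^{(n)}(\varphi_{\mathcal A},\Phi^{(n)})=\max_{\overline X^n}I\big(\Phi^{(n)}(K^n,\overline X^n);\overline X^n\,\big|\,M\big),$$
$$\Delta^{(n)}_{\mathcal A}(R_{\mathcal A},\Phi^{(n)})=\max_{\varphi_{\mathcal A}\in\mathcal F_n(R_{\mathcal A})}\Delta^{(n)}(\varphi_{\mathcal A},\Phi^{(n)}).$$
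Here $\overline X^n$ has an arbitrary law and is independent of $(K^n,Z^n)$. We seek one sequence of ciphers for which $p_{\mathrm e}$ and $\Delta^{(n)}_{\mathcal A}$ vanish as fast as possible for all distributions.

## III. Previous Results

### A. Reliable and Secure Rate Region

Define
$$R^*(R_{\mathcal A})=\min\{H(K|U):\ U\leftrightarrow Z\leftrightarrow K,\ I(U;Z)\le R_{\mathcal A}\}.$$
The reliable and secure rate region of [2] is $H(X)\le R\le R^*(R_{\mathcal A})$, where $R$ is the ciphertext rate. That paper proves a strong converse outside this region.

### B. Direct Coding Theorems

For $\mu,\alpha\in[0,1]$ write $\bar\mu=1-\mu$ and $\bar\alpha=1-\alpha$. Let $\hat Q=\hat Q_{UZ}\,p_{K|Z}$ range over laws with $|\mathcal U|\le|\mathcal Z|$, and set
$$\omega_{\hat Q}=\bar\alpha\log\frac{\hat Q_Z(Z)}{p_Z(Z)}+\alpha\mu\log\frac{\hat Q_{Z|U}(Z|U)}{p_Z(Z)}+\alpha\bar\mu\log\frac1{\hat Q_{K|U}(K|U)},$$
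$$\Omega^{(\mu,\alpha)}(p_{KZ})=\min_{\hat Q}\big(-\log\mathrm E_{\hat Q}\,\mathrm e^{-\omega_{\hat Q}}\big),$$
$$F_t(p_{KZ})=\sup_{\mu,\alpha}\frac{\Omega^{(\mu,\alpha)}(p_{KZ})-\alpha(\mu R_{\mathcal A}+\bar\mu R)}{2+t\alpha\bar\mu}.$$
The nonuniversal secrecy exponent of [2] and the universal one of [1] are, respectively,
$$F=F_1(p_{KZ}),\qquad G=\min_{\bar p}\{F_3(\bar p)+D(\bar p\|p_{KZ})\}.$$
Both papers use the error exponent $E(R|p_X)=\min\{D(\bar p\|p_X):H(\bar p)\ge R\}$.

Theorem 3 and Corollary 2 of [1] assert that a universal cipher has $\Delta_{\mathcal A}^{(n)}\le\mathrm e^{-nG+o(n)}$, with $G>0$ for $R<R^*(R_{\mathcal A})$. However, the proof of [1, Proposition 2] chooses an affine map by averaging a quantity that involves $\varphi_{\mathcal A}$. It therefore controls the leakage for that function only. The next proposition shows that the assertion about $\Delta_{\mathcal A}^{(n)}$ fails without a further hypothesis, for example when $Z=K$ is uniform and $R+R_{\mathcal A}<\log q$.

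**Proposition 1.** *If $H(K|Z)=0$, $m\ge1$ and $\mathrm e^{nR_{\mathcal A}}\ge q$, then every cipher has $\Delta_{\mathcal A}^{(n)}\ge1/8$.*

*Proof.* Fix $x^n\in\mathcal D$. The adversary knows $K^n$ and stores the first symbol of $\Phi^{(n)}(K^n,x^n)$. Let a fair coin decide whether $\overline X^n$ equals $x^n$ or is uniform on $\mathcal D$. The first ciphertext symbol equals $M$ with probability $1$ in the first case and $1/q$ in the second. By data processing and Pinsker's inequality, the leakage is at least $\frac12(1-1/q)^2\ge1/8$. ∎

## IV. Main Result

Let $Q=Q_{UZK}$ range over laws with a finite $\mathcal U$ and with $Q_{KZ}$ supported in the support of $p_{KZ}$. No Markov condition is imposed. Define
$$\begin{aligned}
\mathsf D(Q)&=D(Q_{K|UZ}\|p_{K|Z}|Q_{UZ}),\\
\mathsf C(Q)&=D(Q_Z\|p_Z)+[I_Q(U;Z)-R_{\mathcal A}]^++\mathsf D(Q),\\
\mathsf H(Q)&=H_Q(K|U)+\mathsf D(Q).
\end{aligned}$$
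The cost $\mathsf C$ is the one appearing in [8]. By Carathéodory's theorem, every pair $(\mathsf C,\mathsf H)$ is attained with $|\mathcal U|\le|\mathcal Z|+3$, so these pairs form a compact set. For $s\ge0$ and $0<\sigma\le1$, put
$$\Xi(s)=\min_Q\{\mathsf C(Q)+s\mathsf H(Q)\},$$
$$J_\sigma=\max_{0\le s\le\sigma}\{\Xi(s)-sR\},\qquad J_{\mathrm{sp}}=\inf\{\mathsf C(Q):\mathsf H(Q)<R\}.$$
These exponents are functions of $(R_{\mathcal A},R,p_{KZ})$. The *critical rate* $R_\sigma$ is the least value of $\mathsf H(Q)$ among the minimizers for $\Xi(\sigma)$.

**Property 1.** *For $0<\sigma\le1$ the following hold.*

a) *$J_\sigma>0$ if and only if $R<R^*(R_{\mathcal A})$.*

b) *$J_1\ge2\max\{F,G\}$ and $J_\sigma\ge\sigma J_1$.*

c) *If $R>R_\sigma$, then $J_\sigma=J_1=J_{\mathrm{sp}}$.*

d) *If $p_{KZ}$ has full support, and $K$ is not both uniform and independent of $Z$, then $R_\sigma<R^*(R_{\mathcal A})$.*

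The proof is in Appendix A. We measure the noise in the side channel by
$$\theta=1-\sum_{z,k}p_Z(z)\,p_{K|Z}(k|z)^2 ,$$
which is positive exactly when $H(K|Z)>0$.

Let $n\ge16$, $0<R\le\log q$ and $m=\lfloor nR/\log q\rfloor\ge1$. Section V constructs a map $f_n:\mathcal X^n\to\mathcal X^n$ that depends only on $q$ and $n$. Let $f_{n,m}$ consist of its first $m$ coordinates, and let $(\phi^{(n)},\psi^{(n)})$ be the enumerative source code of Appendix B. For an $n\times m$ matrix $A$ over $\mathcal X$, define
$$\Phi_A^{(n)}(k^n,x^n)=\phi^{(n)}(x^n)+f_{n,m}(k^n)+k^nA. \tag{1}$$
The receiver subtracts $f_{n,m}(k^n)+k^nA$ and applies $\psi^{(n)}$. Our explicit cipher is $\Phi_0^{(n)}$. Nonzero matrices are needed only in Proposition 2.

**Theorem 1.** *For fixed $q$, encryption and decryption in (1) take deterministic time polynomial in $n$, including the construction of $f_n$. There is $\kappa_0\in(0,1]$ such that for every $A$, every $R_{\mathcal A}>0$, every finite $\mathcal Z$, and every $(p_X,p_{KZ})$ with $H(K|Z)>0$,*
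$$p_{\mathrm e}\le(n+1)^q\,\mathrm e^{-nE(R-\gamma_n|p_X)}, \tag{2}$$
$$\Delta_{\mathcal A}^{(n)}(R_{\mathcal A},\Phi_A^{(n)})\le O(n^4)\,\mathrm e^{-nJ_\sigma}, \tag{3}$$
*where $\gamma_n=\frac1n\log\big(q(n+1)^q\big)$ and $\sigma=\kappa_0\theta^4$.*

The following converse, proved in Appendix E, allows the cipher to be inefficient and to depend on all the distributions.

**Theorem 2.** *Every sequence of ciphers with $(m/n)\log q\to R$ satisfies*
$$\limsup_{n\to\infty}-\tfrac1n\log\Delta_{\mathcal A}^{(n)}(R_{\mathcal A},\Phi^{(n)})\le J_{\mathrm{sp}}.$$
*The attacks that give this bound do not depend on the cipher.*

Combining the two theorems with Property 1 gives the following.

**Corollary 1.** *Let $H(K|Z)>0$ and $\sigma=\kappa_0\theta^4$. If $H(X)<R<R^*(R_{\mathcal A})$, then $p_{\mathrm e}$ and $\Delta^{(n)}_{\mathcal A}$ both vanish exponentially for $\Phi_0^{(n)}$. If $R_\sigma<R<R^*(R_{\mathcal A})$, then*
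$$\lim_{n\to\infty}-\tfrac1n\log\Delta_{\mathcal A}^{(n)}(R_{\mathcal A},\Phi_0^{(n)})=J_{\mathrm{sp}}\ge2\max\{F,G\},$$
*and no sequence of ciphers of rate $R$ has a larger exponent. This interval is nonempty under the hypotheses of Property 1 d).*

**Remark 1.** The constant $\kappa_0$ is small and we have not optimized it, so the interval of optimality may be narrow. Below $R_\sigma$ we claim neither optimality nor $J_\sigma\ge G$. With the order of choices used in the proof in [1], however, the improvement holds at all rates, as the next proposition shows.

**Proposition 2.** *For every $\varphi_{\mathcal A}\in\mathcal F_n(R_{\mathcal A})$ there is a matrix $A$ such that, for all $p_{KZ}$ on $\mathcal X\times\mathcal Z$,*
$$\Delta^{(n)}(\varphi_{\mathcal A},\Phi_A^{(n)})\le n^{O(|\mathcal Z|)}\mathrm e^{-nJ_1}\le n^{O(|\mathcal Z|)}\mathrm e^{-2nG}.$$

The proof, in Appendix F, is not constructive. The resulting cipher retains the guarantee (3) against every other storage function.

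## V. Proof of Theorem 1

### A. Two Building Blocks

The first block is a linear seeded extractor. It combines the condenser of Guruswami, Umans and Vadhan [14], made linear as in [15], with a dual universal hash function of the kind used in [16]. The second is the familiar extraction from independent symbols by a linear code. Appendix C proves both in the form we need.

**Lemma 1.** *Let $4\le r\le\ell\le n$ and $d=\lceil\ell/r\rceil$. There is a polynomial-time map $\mathrm{Ext}_{\ell,r}:\mathcal X^n\times\mathcal X^{2d}\to\mathcal X^\ell$, additive in its first argument, with the following property. If $\max_yP_Y(y)\le q^{-3\ell}$, then*
$$q^{-2d}\sum_{v\in\mathcal X^{2d}}\big\|P_{\mathrm{Ext}_{\ell,r}(Y,v)}-\mathsf U\big\|_1\le5n^2q^{-\ell/(3r^2)}.$$

Inputs shorter than $n$ are padded with zeros.

**Lemma 2.** *There is $\kappa\in(0,1]$ such that for $1\le t\le\kappa b$ there is a polynomial-time map $\mathrm{Seed}:\mathcal X^b\to\mathcal X^t$ satisfying, for all $p_{KZ}$,*
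$$\mathrm E\big\|P_{\mathrm{Seed}(K^b)|Z^b}-\mathsf U\big\|_1\le\big(q^t\mathrm e^{-\kappa\theta b}\big)^{1/2}.$$

### B. Construction of $f_n$

Set $\ell_0=n$. As long as $\ell_i\ge16$, set
$$w_i=\lfloor\ell_i/16\rfloor,\qquad \ell_{i+1}=\ell_i-w_i .$$
Let $i_*$ be the first index with $\ell_{i_*}<16$. Since $w_i\ge\ell_i/32$, we have $i_*=O(\log n)$. Put $n_i=n-\lfloor\ell_i/2\rfloor$.

Stage $i<i_*$ takes its source from the key prefix $k^{n_i}$ and its seeds from the key positions $(n_i,n_{i+1}]$. It writes to two windows of output positions: the *long window* $(0,\ell_i]$ and the *short window* $(\ell_{i+1},\ell_i]$.

To each of the two windows and each integer $j\ge1$, assign a block $B\subseteq(n_i,n_{i+1}]$ of size $b=\lfloor w_i/2^{j+2}\rfloor$. Lay these blocks out consecutively and disjointly. They fit, because their total size is at most $\lfloor w_i/2\rfloor\le n_{i+1}-n_i$.

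Let $\ell$ be the length of the window, $r=4^j$ and $d=\lceil\ell/r\rceil$. If $r\le\ell$ and $2d\le\kappa b$, form the *term*
$$\mathrm{Ext}_{\ell,r}\big(k^{n_i},\mathrm{Seed}(k_B)\big), \tag{4}$$
using a seed of length $2d$. Place it in its window, with zeros elsewhere.

Define $f_n(k^n)$ as the sum of all these terms. There are $O(\log^2n)$ of them, so $f_n$ is computable in polynomial time.

The index $j$ removes the need to know $\theta$, as the next lemma shows.

**Lemma 3.** *There is $\kappa_1>0$ such that, for every $\theta>0$ and $i<i_*$, at least one of the following holds.*

a) *$\theta^4\ell_i=O(1)$.*

b) *Each window of stage $i$ has a term for which the bounds in Lemmas 1 and 2, and also $q^{-\ell}$, are at most $5n^2\mathrm e^{-\kappa_1\theta^4\ell_i}$.*

*Proof.* Take the least $j$ with $2^j\ge2^{12}(\log q)/(\kappa\theta)$. Then $j\ge2$ and $2^j=O(1/\theta)$. If $\ell_i<32\cdot4^j$, then a) holds. Otherwise $\ell\ge w_i\ge r$, $b\ge2^{-j-8}\ell_i$, and
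$$2d\le4\ell_i/4^j\le2^{10-j}b\le\frac{\kappa\theta b}{4\log q}\le\kappa b.$$
So the term (4) is present, and its seed error is at most $\mathrm e^{-3\kappa\theta b/8}$. Part b) now follows from $\ell_i/b=O(1/\theta)$, $\ell\ge\ell_i/32$ and $r^2=O(\theta^{-4})$. ∎

### C. Replacing One Window by Uniform Symbols

We use a measure of deviation that is quadratic for small errors and linear for large ones. Let $\eta(x)=x^2$ for $|x|\le1$, and $\eta(x)=2|x|-1$ otherwise. For a real function $\xi$ on a set of size $L'$, define
$$\Lambda(\xi)=\frac1{L'}\sum_c\eta\big(L'\xi(c)\big).$$

**Lemma 4.**

a) *$\Lambda$ is convex. It is unchanged by permuting the set or by taking the product of $\xi$ with a uniform distribution. Moreover, $\Lambda(\xi_1+\dots+\xi_t)\le t\sum_i\Lambda(\xi_i)$.*

b) *$\Lambda(\xi)\le\min\{2\|\xi\|_1,\ L'\|\xi\|_2^2\}$.*

c) *$D(P\|\mathsf U)\le(1+\log L')\,\Lambda(P-\mathsf U)$ for every distribution $P$.*

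*Proof.* The function $\eta$ is convex, $\eta(tx)\le t^2\eta(x)$ for $t\ge1$, and $\eta(x)\le\min\{2|x|,x^2\}$. This gives a) and b).

For c), put $x=L'P(c)-1\in[-1,L'-1]$. The divergence is the average over $c$ of $(1+x)\log(1+x)-x$. This expression is at most $x^2$, and for $x>1$ it is at most $x\log(1+x)\le x\log L'$. ∎

From now on fix $A$, $\varphi_{\mathcal A}\in\mathcal F_n(R_{\mathcal A})$, and $p_{KZ}$ with $\theta>0$. Put $\widetilde K=f_{n,m}(K^n)+K^nA$. Let $\widetilde K_{(t)}$ be $\widetilde K$ with its first $\min\{t,m\}$ symbols replaced by fresh uniform symbols. For an event $\mathcal E$, define the subprobability
$$P_t^{\mathcal E}(c)=\Pr\{\widetilde K_{(t)}=c,\ \mathcal E\mid M\},$$
which is a function of $M$. Lemma 4 b) gives
$$\mathrm E\,\Lambda(P_t^{\mathcal E}-P_{t'}^{\mathcal E})\le4\Pr\{\mathcal E\}. \tag{5}$$
Write $Z_{(i)}=(Z_{n_i+1},\dots,Z_n)$, and define the information available at stage $i$ by
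$$\imath_i=-\log_qP(K^{n_i}\mid M,Z_{(i)}).$$

**Lemma 5.** *Let $(\ell_i-\ell,\ell_i]$ be a window of stage $i$, and let $u=[m-\ell_i]^+$. Let $\mathcal E$ be an event determined by $(K^{n_i},Z^n)$ on which $\imath_i\ge u+6\ell$. If $\Pr\{\mathcal E|Z_{(i)}=z\}\le\rho$ for all $z$, then*
$$\mathrm E\,\Lambda\big(P^{\mathcal E}_{\ell_i-\ell}-P^{\mathcal E}_{\ell_i}\big)\le O(n^2)\,\mathrm e^{-\kappa_1\theta^4\ell_i}\rho .$$

*Proof.* In case a) of Lemma 3, use (5). In case b), select the term given there. Let $B$ be its seed block, and let $\epsilon=5n^2\mathrm e^{-\kappa_1\theta^4\ell_i}$.

If $m\le\ell_i-\ell$, the difference is zero. Otherwise delete the first $\ell_i-\ell$ coordinates, which are fresh and uniform in both measures. What remains of $\widetilde K$ is a string $\widetilde K''$ of $\ell'\le\ell$ symbols inside the window, and a string $\widetilde K'$ of $u$ symbols after it.

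*Conditioning.* Condition on $M=a$, on $Z_{(i)}=z$, and on the key symbols outside $(0,n_i]\cup B$. Given $Z_{(i)}$, the key symbols after position $n_i$ are independent of one another and of $(K^{n_i},Z^{n_i})$. Therefore $K_B$ has the law $\prod_{t\in B}p_{K|Z}(\cdot|z_t)$ and is independent of $(K^{n_i},1_{\mathcal E})$. Let $\epsilon(z)$ be the $\ell_1$ distance of $\mathrm{Seed}(K_B)$ from uniform. By Lemma 2, $\mathrm E\,\epsilon(Z_{(i)})\le\epsilon$. The prefix has the subprobability
$$\pi(y)=\Pr\{K^{n_i}=y,\ \mathcal E\mid a,z\}\le q^{-u-6\ell}.$$

*Separating the other terms.* Terms of earlier stages are functions of $y=k^{n_i}$. So are the other terms of stage $i$, because their seeds are now fixed. Terms of later stages also have fixed seeds. By additivity, each of them is a function of $y$ plus a function of $k_B$, and the same is true of $k^nA$. Hence
$$\widetilde K'=g'(y)+h'(k_B),$$
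$$\widetilde K''=\mathrm{Ext}\big(y,\mathrm{Seed}(k_B)\big)+g''(y)+h''(k_B),$$
where $\mathrm{Ext}$ is the selected extractor cut to $\ell'$ symbols.

Let $\xi$ be the difference of the two measures after conditioning on $K_B$ as well. By convexity it suffices to bound the average of $\Lambda(\xi)$. The shifts $h'$ and $h''$ only translate $\xi$, so we omit them.

Partition the values of $y$ into classes according to $(g'(y),g''(y))$. This partition does not depend on $k_B$. Call a class *large* if its $\pi$-mass is at least $q^{-u-3\ell}$, and *small* otherwise. Write $\xi=\xi_1+\xi_2$ for the contributions of the large and the small classes.

*Large classes.* After normalization, a large class has all probabilities at most $q^{-3\ell}$, so Lemma 1 applies to it. Using the actual seed in place of a uniform seed changes the mean of a $[0,2]$-valued function by at most $\epsilon(z)$. Thus
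$$\mathrm E_{K_B}\Lambda(\xi_1)\le2\,\mathrm E_{K_B}\|\xi_1\|_1\le2(\epsilon+\epsilon(z))\|\pi\|_1 .$$

*Small classes.* At most $q^\ell$ classes share a value of $g'$. The small ones among them have total mass at most $q^{-u-2\ell}$, so $\|\xi_2\|_\infty\le q^{-u-2\ell}$. Therefore
$$\Lambda(\xi_2)\le q^{u+\ell'}\|\xi_2\|_\infty\|\xi_2\|_1\le2q^{-\ell}\|\pi\|_1\le2\epsilon\|\pi\|_1 .$$

Together these give $\mathrm E_{K_B}\Lambda(\xi)\le4(2\epsilon+\epsilon(z))\|\pi\|_1$. For each $z$, the average of $\|\pi\|_1$ over $a$ is at most $\rho$. Averaging over $z$ yields the bound $12\epsilon\rho$. ∎

### D. A Key Proposition

Define
$$\Gamma_n(s)=\max_{\varphi\in\mathcal F_n(R_{\mathcal A})}\mathrm E\big[P(K^n\mid\varphi(Z^n))^s\big].$$
For small $s$, the next proposition gives our fixed map the bound that Hayashi [5] obtained for a random hash function, taken at the worst storage function, up to a polynomial factor.

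**Proposition 3.** *Let $\kappa_0=\min\{1,\kappa_1/(7\log q)\}$. For $0\le s\le\kappa_0\theta^4$,*
$$\log L-H(\widetilde K|M)\le O(n^4)\,L^s\,\Gamma_n(s).$$

*Proof.* Put $\Theta=L^s\Gamma_n(s)$.

*A tail bound.* Fixing $Z_{(i)}=z$ turns $\varphi_{\mathcal A}$ into a function of $Z^{n_i}$, which is itself a member of $\mathcal F_n(R_{\mathcal A})$. Applying the definition of $\Gamma_n$ to that function gives
$$\Gamma_n(s)\ge\mathrm E\big[q^{-s\imath_i}\,\big|\,Z_{(i)}=z\big]\Big(\sum_kp_K(k)^{1+s}\Big)^{n-n_i}.$$
We have $\sum_kp_K(k)^{1+s}\ge q^{-s}$ and $n-n_i\le\ell_i/2$. So Markov's inequality gives, for every real $t$ and every $z$,
$$\Pr\{\imath_i<m+t\mid Z_{(i)}=z\}\le q^{s(t+\ell_i/2)}\Theta. \tag{6}$$

*The stopping rule.* Let $\mathcal S_0$ be the sure event. For $i<i_*$, split $\mathcal S_i$ into three events:
$$\begin{aligned}
\mathcal H_i&=\mathcal S_i\cap\{\imath_i\ge m+6\ell_i\},\\
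\mathcal S_{i+1}&=\mathcal S_i\cap\{m-\ell_i/2\le\imath_i<m+6\ell_i\},\\
\mathcal L_i&=\mathcal S_i\cap\{\imath_i<m-\ell_i/2\}.
\end{aligned}$$
All three are determined by $(K^{n_i},Z^n)$. By (6), $\Pr\{\mathcal L_i\}\le\Theta$. We also have
$$\Pr\{\mathcal S_i\mid Z_{(i)}=z\}\le q^{7s\ell_i}\Theta,\qquad0\le i\le i_*. \tag{7}$$
For $i\ge1$, this follows from (6) at stage $i-1$, because $Z_{(i)}$ is a part of $Z_{(i-1)}$ and $6.5\,\ell_{i-1}\le7\ell_i$. For $i=0$, a constant storage function shows that $\Theta\ge q^{-sn}$.

*Telescoping.* Put $\zeta_i=P_0^{\mathcal S_i}-P_{\ell_i}^{\mathcal S_i}$. Then $\zeta_0=P_{\widetilde K|M}-\mathsf U$, and
$$\zeta_i-\zeta_{i+1}=\big(P_0^{\mathcal H_i}-P_{\ell_i}^{\mathcal H_i}\big)+\big(P_{\ell_{i+1}}^{\mathcal S_{i+1}}-P_{\ell_i}^{\mathcal S_{i+1}}\big)+\big(P_0^{\mathcal L_i}-P_{\ell_i}^{\mathcal L_i}\big).$$
We bound $\mathrm E\,\Lambda$ for each of the three differences, with $u=[m-\ell_i]^+$.

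1. On $\mathcal H_i$ we have $\imath_i\ge u+6\ell_i$. Lemma 5 for the long window and (7) give the bound
$$O(n^2)\,\mathrm e^{-\kappa_1\theta^4\ell_i}q^{7s\ell_i}\Theta\le O(n^2)\Theta,$$
where the inequality uses $s\le\kappa_0\theta^4$.

2. The second difference is zero if $m\le\ell_{i+1}$. Otherwise $u\le m-\ell_i+w_i$, so on $\mathcal S_{i+1}$,
$$u+6w_i\le m-\ell_i+7w_i\le m-\ell_i/2\le\imath_i .$$
Lemma 5 for the short window and (7) again give $O(n^2)\Theta$.

3. By (5), the third difference contributes at most $4\Theta$.

Finally, (5), (7) and $\ell_{i_*}<16$ give $\mathrm E\,\Lambda(\zeta_{i_*})=O(\Theta)$.

We have written $\zeta_0$ as a sum of $3i_*+1=O(\log n)$ differences. Lemma 4 a) gives $\mathrm E\,\Lambda(\zeta_0)\le O(n^2\log^2n)\Theta$, and Lemma 4 c) completes the proof. ∎

The last ingredient is a single-letter bound, proved in Appendix D.

**Lemma 6.** *$\Gamma_n(s)\le\mathrm e^{-n\Xi(s)}$ for all $s\ge0$.*

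*Proof of Theorem 1.* Appendix B proves (2) and the efficiency of the source code. For any plaintext law, the ciphertext $\overline C^m=\phi^{(n)}(\overline X^n)+\widetilde K$ satisfies $H(\overline C^m|\overline X^n,M)=H(\widetilde K|M)$. Hence, as in [1, Lemma 3],
$$\Delta^{(n)}(\varphi_{\mathcal A},\Phi_A^{(n)})\le\log L-H(\widetilde K|M). \tag{8}$$
By Proposition 3, Lemma 6 and $L\le\mathrm e^{nR}$, the right side is at most $O(n^4)\mathrm e^{-n[\Xi(s)-sR]}$ for every $s\in[0,\sigma]$. The bound is uniform in $\varphi_{\mathcal A}$, so optimizing over $s$ gives (3). ∎

## Appendix

### A. Proof of Property 1

*Part a).* We have $\mathsf C(Q)=0$ exactly when $Q$ is feasible in the definition of $R^*=R^*(R_{\mathcal A})$. In that case $\mathsf H(Q)=H_Q(K|U)$. Hence $\Xi(0)=0$ and $\Xi(s)\le sR^*$, so $J_\sigma=0$ for $R\ge R^*$.

If $R<R^*$, compactness gives $c>0$ such that $\mathsf C\ge c$ whenever $\mathsf H\le(R+R^*)/2$. Then
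$$\Xi(s)-sR\ge\min\{c-sR,\ s(R^*-R)/2\},$$
which is positive for small $s>0$.

*Part b).* The inequality $J_\sigma\ge\sigma J_1$ follows from the concavity of $\Xi$ and $\Xi(0)=0$.

Take $Q$ with $|\mathcal U|\le|\mathcal Z|$, and let $\hat Q=Q_{UZ}\,p_{K|Z}$, so that $D(Q\|\hat Q)=\mathsf D(Q)$. Then
$$\begin{aligned}
\Omega^{(\mu,\alpha)}(p_{KZ})&\overset{(a)}\le\mathrm E_Q\,\omega_{\hat Q}+\mathsf D(Q)\\
&\overset{(b)}\le(\bar\alpha+\alpha\mu)D(Q_Z\|p_Z)+\alpha\mu I_Q(U;Z)+\mathsf D(Q)+\alpha\bar\mu\,\mathsf H(Q).
\end{aligned}$$
Step (a) is Jensen's inequality. Step (b) uses $D(Q_{K|U}\|\hat Q_{K|U}|Q_U)\le\mathsf D(Q)$.

With $Q_Z$ and $Q_{ZK|U}$ fixed, the last expression is affine in $Q_U$, which is subject to $|\mathcal Z|$ linear equations. Its minimum is attained with at most $|\mathcal Z|$ atoms. The bound therefore holds for every finite $\mathcal U$.

Since $\bar\alpha+\alpha\mu\le1$ and $\alpha\mu x\le[x]^+$ for all real $x$, we obtain
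$$\Omega^{(\mu,\alpha)}(p_{KZ})-\alpha(\mu R_{\mathcal A}+\bar\mu R)\le\Xi(\alpha\bar\mu)-\alpha\bar\mu R\le J_1 .$$
Thus $F\le J_1/2$ and $G\le F_3(p_{KZ})\le J_1/2$.

*Part c).* Mix two laws, including the mixing variable in $U$. Under this operation $\mathsf D$, $\mathsf H$ and $D(Q_Z\|p_Z)+I_Q(U;Z)$ are affine, and $D(Q_Z\|p_Z)$ is convex. Hence $\mathsf C$ is convex. The function $c(x)=\min\{\mathsf C(Q):\mathsf H(Q)\le x\}$ is therefore convex and nonincreasing, and
$$\Xi(s)=\min_x\{c(x)+sx\}.$$
For $s=\sigma$, this minimum is attained at $x=R_\sigma$.

Let $R>R_\sigma$. Then $c$ is continuous at $R$, so $J_{\mathrm{sp}}=c(R)$. Also, $c$ has a subgradient $-s\in[-\sigma,0]$ at $R$, so $J_\sigma\ge\Xi(s)-sR=c(R)$. Since $J_\sigma\le J_1\le c(R)$, the three exponents agree.

*Part d).* First, $R^*<\log q$. This is clear if $K$ is not uniform. If $K$ depends on $Z$, let $U$ reveal $Z$ with a small probability and be an erasure otherwise.

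Let $Q$ attain $R^*$. There are $u,k,k'$ with $Q(k|u)>Q(k'|u)>0$. Choose $z$ with $Q(u,z)>0$, and move a small mass from $(u,z,k')$ to $(u,z,k)$, which full support permits. The marginal $Q_{UZ}$ is unchanged, and $\mathsf C=\mathsf D$ grows only to second order. Meanwhile $H_Q(K|U)$ falls to first order. Therefore $\sigma R_\sigma\le\Xi(\sigma)<\sigma R^*$. ∎

### B. Source Code and Reliability

Order the type classes of $\mathcal X^n$ by increasing size, breaking ties lexicographically. Order each class lexicographically, and let $\mathcal D$ consist of the first $L$ sequences. The encoder $\phi^{(n)}$ sends a member of $\mathcal D$ to its rank, written with $m$ symbols, and sends all other sequences to zero. The decoder $\psi^{(n)}$ inverts the ranking. Both run in polynomial time by enumerative coding [17].

There are at most $(n+1)^q$ classes, so $\mathcal D$ contains every class of size at most $L(n+1)^{-q}$. Since $L\ge\mathrm e^{nR}/q$, every sequence outside $\mathcal D$ has empirical entropy greater than $R-\gamma_n$. Summing the probabilities of those types gives (2). ∎

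### C. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $N=q^d$. Construct $\mathbb F_N$ and an irreducible $\Pi\in\mathbb F_N[x]$ of degree $n$. In fixed characteristic this takes deterministic polynomial time [18].

Regard $y\in\mathcal X^n$ as a polynomial of degree less than $n$, and put $y_i=y^{N^i}\bmod\Pi$ for $0\le i\le r$. For a seed $(\alpha,\beta)\in\mathbb F_N^2$, output the first $\ell$ symbols over $\mathbb F_q$ of
$$\big(y_i(\alpha)-\beta^iy_0(\alpha)\big)_{i=1}^r\in\mathbb F_N^r. \tag{9}$$
This map is additive in $y$ and is computable by repeated squaring. Truncation cannot increase the distance from uniform, so we analyze (9). Since $d(r+2)\le3\ell$, all probabilities of $Y$ are at most $N^{-r-2}$.

*Condensing.* Let $\alpha$ be uniform. Let $\mathcal T$ be the set of values of $(\alpha,Y_0(\alpha),\dots,Y_r(\alpha))$ whose probability exceeds $N^{-r-3/2}$. Put $h=\lceil N^{1-1/(2r+4)}\rceil\le N$.

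Since $|\mathcal T|<N^{r+3/2}\le h^{r+2}$, some nonzero polynomial $W(x,v_0,\dots,v_r)$ of degree less than $h$ in each variable vanishes on $\mathcal T$. As $\Pi$ has no root in $\mathbb F_N$, we may divide out its powers and assume that $\Pi$ does not divide $W$.

The polynomial $W_y(x)=W(x,y_0(x),\dots,y_r(x))$ has degree at most $(h-1)(r+1)n$. If $W_y\ne0$, it vanishes at no more than a fraction $(r+1)nN^{-1/(2r+4)}$ of the values of $\alpha$.

If $W_y=0$, then $y$ is a root of $W(x,V,V^N,\dots,V^{N^r})$, regarded as a polynomial in $V$ over the field $\mathbb F_N[x]/(\Pi)$. Because $h\le N$, distinct monomials in $v_0,\dots,v_r$ give distinct powers of $V$. So this polynomial is nonzero and has degree less than $N^{r+1}$. Such $y$ have total probability at most $1/N$. Hence
$$\Pr\{\mathcal T\}\le N^{-1}+(r+1)nN^{-1/(2r+4)}.$$

*Hashing.* Fix $\alpha$, and let $\nu$ be the law of $(Y_i(\alpha))_{i=0}^r$ with the points of $\mathcal T$ removed. Then $\nu\le N^{-r-1/2}$, and Parseval's identity gives
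$$\sum_{\lambda\in\mathbb F_N^{r+1}}|\hat\nu(\lambda)|^2=N^{r+1}\|\nu\|_2^2\le N^{1/2}.$$
Let $\nu_\beta$ be the image of $\nu$ under $v\mapsto(v_i-\beta^iv_0)_{i=1}^r$. Its nontrivial Fourier coefficients are the $\hat\nu(\lambda)$ with $\lambda\ne0$ and $\sum_{i=0}^r\lambda_i\beta^i=0$. Each $\lambda\ne0$ satisfies this equation for at most $r$ values of $\beta$. By the Cauchy–Schwarz inequality,
$$\mathrm E_\beta\big\|\nu_\beta-\|\nu\|_1\mathsf U\big\|_1^2\le rN^{-1/2}.$$
The total error is therefore at most
$$2\Pr\{\mathcal T\}+\sqrt r\,N^{-1/4}\le5n^2N^{-1/(2r+4)}\le5n^2q^{-\ell/(3r^2)}.\qquad∎$$

*Proof of Lemma 2.* Let $p$ be the characteristic of $\mathbb F_q$. Justesen's construction [19] works over every prime field. After zero padding and passing to subcodes, it gives the following fact. There is $\delta=\delta(p)>0$ such that, for $1\le t'\le\delta b$, a generator matrix of an $\mathbb F_p$-linear code of length $b$, dimension $t'$ and distance at least $\delta b$ can be computed in polynomial time.

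Take $t'=t\log_pq$, and regard the columns as vectors $g_1,\dots,g_b\in\mathbb F_q^t$. Choose
$$\kappa=\min\{1,\ \delta/\log_pq,\ \delta(1-\cos(2\pi/p))\}.$$
Every nontrivial additive character $\chi$ of $\mathbb F_q^t$ then satisfies
$$\sum_{i=1}^b\big(1-\operatorname{Re}\chi(g_i)\big)\ge\kappa b. \tag{10}$$

Define $\mathrm{Seed}(k^b)=\sum_ik_ig_i$. Let $K$ and $K'$ be conditionally independent copies given $Z$, so that $\Pr\{K\ne K'\}=\theta$. Then
$$\mathrm E\,\big|\mathrm E[\chi(\mathrm{Seed}(K^b))\mid Z^b]\big|^2=\prod_i\mathrm E\operatorname{Re}\chi\big((K-K')g_i\big)\overset{(a)}\le\mathrm e^{-\kappa\theta b}.$$
For step (a), note that the factors are nonnegative and use $x\le\mathrm e^{x-1}$. Then apply (10) to the character $v\mapsto\chi((K-K')v)$, which is nontrivial when $K\ne K'$. Parseval's identity and the Cauchy–Schwarz inequality finish the proof. ∎

### D. Proof of Lemma 6

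Fix a storage function. Let $P=p_{KZ}^n$ and $\Gamma=\mathrm E[P(K^n|M)^s]$, and define
$$\tilde P(k^n,z^n)=P(k^n,z^n)\,P\big(k^n\mid\varphi_{\mathcal A}(z^n)\big)^s/\Gamma .$$
All entropies and expectations below are taken under $\tilde P$. Put $d_n=D(\tilde P_{K^n|Z^n}\|P_{K^n|Z^n}|\tilde P_{Z^n})$.

The density $\tilde P/P$ is a function of $(K^n,M)$. Hence
$$D(\tilde P_{K^n|M}\|P_{K^n|M}|\tilde P_M)=D(\tilde P_{K^nZ^n|M}\|P_{K^nZ^n|M}|\tilde P_M)\ge d_n ,$$
and so
$$-\log\Gamma=D(\tilde P\|P)-s\,\mathrm E\log P(K^n|M)\ge D(\tilde P\|P)+s\big[H(K^n|M)+d_n\big]. \tag{11}$$

Let $T$ be an independent uniform index in $\{1,\dots,n\}$. Put $U=(M,K^{T-1},Z^{T-1},T)$, and let $Q$ be the law of $(U,Z_T,K_T)$. The chain rule gives
$$H(K^n|M)\ge nH_Q(K|U),\qquad H(K^n|Z^n)\le nH_Q(K|U,Z).$$
The second inequality implies $d_n\ge n\mathsf D(Q)$. Thus the bracket in (11) is at least $n\mathsf H(Q)$.

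Next, $D(\tilde P_{Z^n}\|p_Z^n)\ge nD(Q_Z\|p_Z)$ gives
$$D(\tilde P\|P)\ge n\big[D(Q_Z\|p_Z)+\mathsf D(Q)\big].$$
Also, $H(K^n,Z^n|M)=nH_Q(K,Z|U)$ gives
$$D(\tilde P\|P)+H(M)=n\big[D(Q_Z\|p_Z)+I_Q(U;Z)+\mathsf D(Q)\big].$$
Since $H(M)\le nR_{\mathcal A}$, these two relations show that $D(\tilde P\|P)\ge n\mathsf C(Q)$. Substituting in (11) proves the lemma. ∎

### E. Proof of Theorem 2

Take $\overline X^n$ uniform on $\mathcal D$. The ciphertext is then uniform given $M$, so
$$\begin{aligned}
\Delta^{(n)}(\varphi_{\mathcal A},\Phi^{(n)})&\ge\frac1L\sum_{x^n\in\mathcal D}\mathrm E\,D\big(P_{\Phi^{(n)}(K^n,x^n)|M}\big\|\mathsf U\big)\\
&\overset{(a)}\ge\Pr\{P(K^n|M)\ge\mathrm e^2/L\}.
\end{aligned}\tag{12}$$
For step (a), write $D(P\|\mathsf U)$ as the average of $v\log v-v+1$, where $v=LP(c)$. This function is nonnegative, and it is at least $v$ when $v\ge\mathrm e^2$. The image of a key is at least as likely as the key itself, which gives (a).

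Fix $Q$ with $\mathsf H(Q)<R$, and approximate it by joint types supported in its support. Denote the corresponding type classes by $T_U$, $T_Z$, $T_{Z|U}(\cdot)$ and $T_{K|U}(\cdot)$.

We cover part of $T_Z$ greedily by disjoint cells. While at most half of $T_Z$ is covered, averaging gives $u_a^n\in T_U$ for which at least half of $T_{Z|U}(u_a^n)$ is uncovered. Take that uncovered part as cell $a$. Stop when more than half of $T_Z$ is covered, or when there are $\lfloor\mathrm e^{nR_{\mathcal A}}\rfloor-1$ cells.

Let $M$ be the index of the cell containing $Z^n$, or $0$ if there is none. Then
$$\Pr\{M\ne0\}\ge\exp\big\{-n\big(D(Q_Z\|p_Z)+[I_Q(U;Z)-R_{\mathcal A}]^+\big)-o(n)\big\}.$$

Given $M=a\ne0$, the key lies in $T_{K|U}(u_a^n)$ with probability at least $\mathrm e^{-n\mathsf D(Q)-o(n)}$. The members of this set with conditional probability below $\mathrm e^2/L$ have total probability at most $\mathrm e^{-n[R-H_Q(K|U)]+o(n)}$. This is exponentially smaller, because $\mathsf H(Q)<R$.

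Thus the right side of (12) is at least $\mathrm e^{-n\mathsf C(Q)-o(n)}$. Taking the infimum over $Q$ proves the theorem. ∎

### F. Proof of Proposition 2

Let $M'$ consist of $M$ and the type of $Z^n$. For a joint type $V$, let $(K^n,Z^n)$ be uniform on its type class. Under this law, let $\rho_V$ be the distribution of $M'$, and let $\pi_{a,V}$ be that of $K^n$ given $M'=a$.

For integers $0\le t\le n\log(q|\mathcal Z|)$, let $\pi_{a,V,t}$ be the restriction of $\pi_{a,V}$ to the keys with probabilities in $(\mathrm e^{-t-1},\mathrm e^{-t}]$. These restrictions sum to $\pi_{a,V}$. Put
$$\beta_{V,t}=\sum_a\rho_V(a)\|\pi_{a,V,t}\|_1 .$$
There are $\nu=n^{O(|\mathcal Z|)}$ pairs $(V,t)$, and none of these objects depends on $p_{KZ}$.

Let $\xi_{a,V,t}$ be the image of $\pi_{a,V,t}$ under $k^n\mapsto f_{n,m}(k^n)+k^nA$, minus the uniform measure of the same mass. For a uniformly random $A$, two distinct keys collide with probability $1/L$. Hence
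$$\mathrm E_A\|\xi_{a,V,t}\|_2^2\le\|\pi_{a,V,t}\|_2^2\le\mathrm e^{-t}\|\pi_{a,V,t}\|_1 .$$
By Markov's inequality and the union bound, some $A$ satisfies
$$\sum_a\rho_V(a)\|\xi_{a,V,t}\|_2^2\le2\nu\,\mathrm e^{-t}\beta_{V,t}\quad\text{for all }(V,t).$$

Now take any $p_{KZ}$. Let $w_V$ be the probability of the joint type $V$, given that $Z^n$ has its marginal type. Then $P_{K^n|M'=a}=\sum_Vw_V\pi_{a,V}$, where $V$ runs over the types compatible with $a$. Therefore
$$\begin{aligned}
\mathrm E\,\Lambda(P_{\widetilde K|M'}-\mathsf U)&\overset{(a)}\le\nu\sum_{V,t}\Pr\{V\}\,\beta_{V,t}\min\{4,\ 2\nu Lw_V\mathrm e^{-t}\}\\
&\overset{(b)}\le6\nu^2\,\mathrm E\min\{1,\ L\,P(K^n|M')\}.
\end{aligned}$$
Step (a) follows from Lemma 4 a) and b). For step (b), the event indexed by $(V,t)$ has probability $\Pr\{V\}\beta_{V,t}$, and $P(K^n|M')\ge w_V\mathrm e^{-t-1}$ on it.

Use $\min\{1,x\}\le x^s$ for $s\in[0,1]$, and apply Lemma 6 to $M'$. Its rate exceeds $R_{\mathcal A}$ by at most $|\mathcal Z|\log(n+1)/n$, which lowers $\Xi(s)$ by at most the same amount. Lemma 4 c), (8) and $H(\widetilde K|M)\ge H(\widetilde K|M')$ give the first inequality of the proposition. The second is Property 1 b). ∎

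## References

[1] Y. Oohama and B. Santoso, "Universal coding for Shannon ciphers under side-channel attacks," arXiv:2302.01314. See also "Universal source encryption under side-channel attacks," *Proc. IEEE ISIT*, 2024.

[2] Y. Oohama and B. Santoso, "A framework for Shannon ciphers under side-channel attacks: A strong converse and more," *Proc. IEEE ISIT*, 2022.

[3] B. Santoso and Y. Oohama, "Information theoretic security for Shannon cipher system under side-channel attacks," *Entropy*, vol. 21, 2019.

[4] S. Watanabe and Y. Oohama, "Privacy amplification theorem for bounded storage eavesdropper," *Proc. IEEE ITW*, 2012.

[5] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] M. Hayashi and V. Y. F. Tan, "Equivocations, exponents, and second-order coding rates under various Rényi information measures," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

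[7] K. Li, Y. Yao, and M. Hayashi, "Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification," arXiv:2111.01075.

[8] D. Takeuchi and S. Watanabe, "Tight exponential strong converse for source coding problem with encoded side information," arXiv:2209.10275.

[9] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," arXiv:1805.04625.

[10] Y. Oohama and B. Santoso, "A framework of secure source coding using mutual information security criterion: Universal coding, strong converse theorem," arXiv:2605.04720.

[11] A. Gabizon, R. Raz, and R. Shaltiel, "Deterministic extractors for bit-fixing sources by obtaining an independent seed," *SIAM J. Comput.*, vol. 36, 2006.

[12] A. Wigderson and D. Zuckerman, "Expanders that beat the eigenvalue bound: Explicit construction and applications," *Combinatorica*, vol. 19, 1999.

[13] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

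[14] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

[15] M. Cheraghchi, "Applications of derandomization theory in coding," Ph.D. thesis, arXiv:1107.4709.

[16] M. Hayashi and T. Tsurumaru, "More efficient privacy amplification with less random seeds via dual universal hash function," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] T. M. Cover, "Enumerative source encoding," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[18] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, vol. 54, 1990.

[19] J. Justesen, "A class of constructive asymptotically good algebraic codes," *IEEE Trans. Inf. Theory*, vol. 18, 1972.
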